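# Completion Capacity and the Number of Retrieval Steps in Sparse Associative Memories

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We study pattern completion in Hebbian memories with $n$ neurons and binary or incremental synapses, storing of order $(n/\ln n)^2$ random patterns with of order $\ln n$ active neurons each. The retrieval may use any computation, but it sees only the cue and the synapses of neurons that have fired. If $n^{o(1)}$ neurons fire, the asymptotic completion capacity of $T$ steps, maximized over all cues, is exactly $\frac A2\cdot\frac{T}{T+1}$ bits/synapse. Here $A$ is an explicit function of the synaptic load, with maximum $\ln 2$ for binary synapses. The known values $0.17$ for one-step retrieval and $0.35$ for the read-out of all fixed points are thus the first term and the limit of one sequence. Every term is approached by threshold neurons.

If the cue comes from the same $L$-valued channel at every neuron, $T+1$ is replaced by $\min(T+1,L)$. For the usual binary cues, iteration therefore gains nothing. With partial patterns as cues it does gain once the neurons have unequal activities, by a factor approaching two for incremental synapses at high load. For equal activities, partial cues and $n^\beta$ firing neurons, $0<\beta<1/3$, the capacity of two or more steps is $A/(4(1-\beta))$.

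## 1 Introduction and Overview

A matrix of binary Hebbian synapses can associate sparse patterns at $\ln 2\approx0.69$ bits/synapse [2, 3]. In auto-association part of the pattern has to be supplied as a cue, and this part should not be credited to the memory. Palm and Sommer [1] therefore define the *completion capacity* as the information in the output minus the information in the cue, maximized over the cues.

For one retrieval step from a random part of the pattern they find $(\ln2)/4\approx0.17$ bits/synapse with binary storage and $1/(8\ln 2)\approx0.18$ with incremental storage. Twice these values result from reading out all fixed points of the network [3, 4], which is not a practical procedure. They also state that iterating the retrieval brings no asymptotic improvement, because the first step is already almost free of errors. The value $(\ln 2)/4$ has remained the asymptotic benchmark for iterative retrieval [5, 6].

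This leaves open whether later steps could cope with a memory that is too full for the first. Moreover, the maximum over cues was evaluated only for random parts of the pattern. So we ask: *what is the completion capacity of $T$ retrieval steps when the maximum is taken over all cues?*

We answer this for patterns of logarithmic activity and for retrievals in which $n^{o(1)}$ neurons fire. The answer has a simple explanation. A synapse between two neurons of the pattern helps to find one of them only if the other has fired earlier. A retrieval with $T$ steps divides the pattern into $T+1$ classes, according to the step in which a neuron first fires, if any. Asymptotically, at most a fraction $T/(T+1)$ of all pairs lie in different classes. We show that this count bounds the information gain for every cue and every such retrieval, and that it is attained when the neurons are hard to recall in evenly graded degrees. For binary storage, two steps already give $0.23$ bits/synapse.

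Section 2 describes the model. Section 3 analyzes threshold retrieval and then arbitrary retrieval, and Sect. 4 derives the upper bounds. The capacities are stated and evaluated in Sect. 5, as Theorems 1 to 4. Section 6 relates them to the literature. Two appendices contain the remaining proofs.

## 2 The Memory Model

### 2.1 Storage Process

Fix constants $c,\kappa>0$ and put
$$k=c\ln n,\qquad p=k/n,\qquad M=\lceil\kappa/p^2\rceil .$$
The $n$ neurons form a fixed number of *populations*, each containing asymptotically a fixed positive fraction of them. Each population has a constant positive *activity factor*, and $u_j$ denotes the factor of neuron $j$. The digits of the $M$ stored patterns are independent, and neuron $j$ is active with probability $p_j=u_jp$. The memory is *homogeneous* if all $u_j=1$, as in [1].

We identify a pattern with its set of active neurons. The pattern to be recalled is $x$, and the other $M-1$ patterns form the *background*. The *column* $\xi_j\in\{0,1\}^{M-1}$ lists the background activity of neuron $j$. With $N_{ij}=\xi_i\cdot\xi_j$, the Hebb rule yields the synapses
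$$W_{ij}=\varphi(N_{ij}+x_ix_j),\qquad i\ne j,$$
where $\varphi(N)=\min(N,1)$ for *binary storage* and $\varphi(N)=N$ for *incremental storage*. We call $\kappa_{ij}=\kappa u_iu_j$ the *load* of the synapse.

Limits refer to $n\to\infty$ with all constants fixed, and "whp" means with probability tending to one. Entropy $H$ and mutual information $I$ are measured in nats.

### 2.2 Cues

A *cue* is any discrete random variable $Y$ such that $(x,Y)$ is independent of the background. Its law may depend on $n$. Three special types will occur.

- A cue $Y=(Y_1,\dots,Y_n)$ is *digitwise* if the pairs $(x_j,Y_j)$ are independent, their law is the same within each population, and the alphabet has fixed size. We then write $\pi_j=P(x_j=1\mid Y_j)$.
- A digitwise cue is *uniform with $L$ symbols* if all neurons use the same channel from $x_j$ to $Y_j$, with at most $L$ output symbols.
- A *partial cue* retains each member of $x$ independently with the same probability $\lambda$, and contains nothing else. These are the cues evaluated in [1].

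### 2.3 Retrieval Process

In step $t$ a retrieval chooses a set $F_t$ of neurons that have not yet fired. The choice is an arbitrary function of the cue and of the synapses read so far. These neurons *fire*, which reveals their rows $(W_{ij})_{j\neq i}$. After at most $T$ steps, the output $\tilde x$ is an arbitrary function of the cue and of all rows read. We write $T=\infty$ if the number of steps is not restricted.

The *budget* $B$ is a bound on the total number of neurons that fire. The retrieval is *sparse* if $B=n^{o(1)}$. Some budget is needed for the number of steps to matter, since otherwise the first step could read the whole matrix. The cue is an external input, and reading it is free.

For $\{0,1\}$ neurons the dendritic potentials are determined by the rows of the active neurons, and a neuron that fires again reveals nothing new. Hence the definition covers every update scheme and threshold control based on these potentials, as long as it keeps to the budget.

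### 2.4 Completion Capacity

The information gain in bits/synapse is
$$C_n=\frac{M}{n^2\ln2}\,\big[I(x;\tilde x)-I(x;Y)\big],\qquad\text{where}\quad \frac M{n^2}\sim\frac\kappa{k^2}. \tag{1}$$
This is the information balance of [1], taken pattern by pattern. For digitwise cues the digit-by-digit evaluation used there is at most (1), so our upper bounds cover it. Randomized retrieval gains nothing, because one can fix the best random seed.

The *capacity* of a class of cues and retrievals, at given $\kappa$, is the supremum of $\limsup C_n$ over this class and over $c$. The upper bounds need no fidelity requirement. All lower bounds will hold with *exact recall*, that is, $\tilde x=x$ whp.

### 2.5 The Evidence in One Synapse

Let $Z$ be Poisson with mean $z$. For $b=0,1$ let $P_z^b$ be the law of $\varphi(Z+b)$, with expectation $E_z^b$. Define
$$\ell_z(w)=\ln\frac{P^1_z(w)}{P^0_z(w)},\qquad D(z)=E^1_z\ell_z,\qquad A(z)=\frac{zD(z)}{\ln 2}. \tag{2}$$
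In both storage procedures $\ell_z(0)=-\infty$.

- For binary storage, $\ell_z(1)=D(z)=-\ln(1-e^{-z})$. The maximum of $A$ is $A(\ln2)=\ln 2$.
- For incremental storage, $\ell_z(w)=\ln(w/z)$, and $A(z)\to1/(2\ln2)$ as $z\to\infty$ (Appendix 1).

These two values are the association capacities $0.69$ and $0.72$ of [1]. We abbreviate $\ell_{ij}=\ell_{\kappa_{ij}}$, $D_{ij}=D(\kappa_{ij})$ and $A^*=\max_{i,j}A(\kappa_{ij})$.

## 3 Analysis of the Retrieval Process

### 3.1 Private and Shared Patterns

The entries of $W$ are dependent, and in iterative retrieval the choice of rows depends on $W$ itself. We handle both difficulties by sorting the background patterns with respect to a set $S$ of neurons. A background pattern is

- *fresh* if it contains no neuron of $S$;
- *private to $i$* if $i$ is the only neuron of $S$ that it contains;
- *shared* if it contains at least two neurons of $S$.

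The patterns private to $i$ form the *block* of $i$.

Put $K=\lceil2k\max_ju_j\rceil$ and $R=\lceil\ln n/\sqrt{\ln\ln n}\,\rceil$. A number $m$ is *typical for $i$* if $|m-Mp_i|\le2n^{3/5}$. The data are *regular* if $|x|\le K$, all $N_{ij}\le R$, and all columns satisfy $\big||\xi_i|-Mp_i\big|\le n^{3/5}$. The following facts are proved in Appendix 1.

**Lemma 1.**

*(a) The data are regular whp. For regular data and $|S|\le n^{1/3}$, all blocks have typical size.*

*(b) Uniformly for $m$ typical for $i$, $b\in\{0,1\}$ and $w\le R+1$,*
$$P\big[\varphi(\mathrm{Bin}(m,p_j)+b)=w\big]=\big(1+O(n^{-1/3})\big)P^b_{\kappa_{ij}}(w).$$

*(c) For every cue, $\ln(1/P(x\mid Y))$ has second moment $O(k^4)$. Exact recall implies $H(x\mid\tilde x)=o(k^2)$.*

For a digitwise cue, the inequality $-(1-\pi)\ln(1-\pi)\le\pi$ gives
$$E\sum_{j\notin x}\ln\frac1{1-\pi_j}\le E|x|=O(k). \tag{3}$$
The bracket in (1) equals $H(x\mid Y)-H(x\mid\tilde x)$. Therefore
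$$C_n\le\frac{M}{n^2\ln2}\;E\sum_{j\in x}\ln\frac1{\pi_j}+o(1),\quad\text{with equality for exact recall.} \tag{4}$$

### 3.2 Threshold Retrieval

A synapse of load $z$ and value $w$ is given a weight $\psi_z(w)$. We use either $\psi_z=\ell_z$ or, for incremental storage, the *affine weight*
$$\psi_z(w)=w\ln(1+1/z)-1 .$$
Both satisfy $E^0_ze^{\psi_z}=1$ and have finite exponential moments near zero under $P^1_z$. The mean $\Delta(z)=E_z^1\psi_z$ is positive. It equals $D(z)$ for the first choice, and for the second (Appendix 1)
$$z\Delta(z)\ge\frac12-\frac1{6z}. \tag{5}$$

Consider a digitwise cue and a finite $T$. Suppose that the population and the cue symbol of a neuron assign it to at most one of the *groups* $G_0,\dots,G_T$, with the following properties.

1. Always $G_0\subset x\subset G_0\cup\dots\cup G_T$.
2. For $r\ge1$ the neurons of $G_r$ have a common activity factor $\bar u_r$, and whp $|G_r|\le n^{\gamma_r+o(1)}$ for a constant $\gamma_r>0$.
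3. Whp $x$ has $(\theta_{ra}+o(1))k$ members that lie in $G_r$ and in population $a$, for constants $\theta_{ra}$.

*Threshold retrieval* starts from $v^0=G_0$ and performs the parallel updates
$$v^{t+1}=G_0\cup\bigcup_{r=1}^T\Big\{j\in G_r:\sum_{i\in v^t\setminus\{j\}}\psi_{\kappa_{ij}}(W_{ij})\ge(\gamma_r+\varepsilon)\ln n\Big\}. \tag{6}$$
The thresholds depend on the group but not on time. For binary storage, (6) says that a neuron fires if it is connected to all active neurons and these are numerous enough.

If a state has more than $K$ members, we stop and output the empty set. The retrieval is then sparse, and exact recall implies an expected number $o(k)$ of wrong digits. This is the high-fidelity requirement of [1].

For $J\subset\{0,\dots,T\}$ put $x_J=x\cap\bigcup_{s\in J}G_s$ and
$$e_r(J)=c\sum_{s\in J}\sum_a\theta_{sa}\,\Delta(\kappa u_{(a)}\bar u_r),$$
where $u_{(a)}$ is the factor of population $a$.

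**Proposition 1.** *Suppose that $e_r(\{0,\dots,r-1\})>\gamma_r$ for $r=1,\dots,T$. Then for every sufficiently small $\varepsilon>0$, whp $v^T=x$, and $x$ is a fixed point of (6).*

*Proof.* Condition on $(x,Y)$ satisfying properties 2 and 3 and $|x|\le K$. For each neuron $j$, sort the background with respect to $x\setminus\{j\}$. Let $Z_{ij}$ count the patterns in the block of $i$ that contain $j$.

The expected number of background patterns containing three neurons of $x$ is $O(MK^3p^3)=o(1)$. The expected number of $j\notin x$ lying in two shared patterns is $O(n(MK^2p^3)^2)=o(1)$. Hence whp
$$W_{ij}=\varphi(Z_{ij}+x_j)\qquad(i\in x\setminus\{j\}),$$
with no exception if $j\in x$, and with at most two exceptional $i$ if $j\notin x$.

Given the columns of $x\setminus\{j\}$, the $Z_{ij}$ are independent binomials. Suppose the blocks have typical size. By Lemma 1(b), on the event that all $Z_{ij}\le R$, the joint law of the $\varphi(Z_{ij}+x_j)$ is at most twice the product of the laws $P^{x_j}_{\kappa_{ij}}$.

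Say that $j\notin x$ *reaches $\gamma$ on $x_J$* if all $Z_{ij}\le R$ and the sum of $\psi_{\kappa_{ij}}(\varphi(Z_{ij}))$ over $i\in x_J$, with some choice of at most two terms omitted, is at least $\gamma\ln n$. Markov's inequality and $E^0e^\psi=1$ give
$$P[\,j\text{ reaches }\gamma\text{ on }x_J\mid\text{columns of }x\,]\le2K^2n^{-\gamma}. \tag{7}$$
So whp no $j\in G_r\setminus x$ reaches $\gamma_r+\varepsilon/2$ on any $x_J$. For regular data the exceptional terms contribute at most $O(R)=o(\ln n)$. Thus no neuron outside $x$ passes its threshold in any state $x_J$.

For $j\in x\cap G_r$ and fixed $\delta>0$, the potential in state $x_J$ differs from $e_r(J)\ln n$ by more than $\delta\ln n$ with probability $e^{-\Omega(k)}$ under the product law, by Chernoff's bound. There are at most $2^{T+1}K$ pairs $(j,J)$, so whp no such deviation occurs.

Choose $\varepsilon$ so small that no $e_r(J)$ lies in $(\gamma_r,\gamma_r+\varepsilon]$. Then whp (6) maps every $x_J$ to $x_{J'}$, where $J'=\{0\}\cup\{r:e_r(J)>\gamma_r\}$. Since $e_r(J)$ increases with $J$, induction gives $x_{\{0,\dots,t\}}\subset v^t\subset x$ for $t\le T$, and $x$ is mapped to itself. ∎

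### 3.3 Arbitrary Retrieval

Now take any cue and any retrieval with $B\le n^{1/3}$. List the firing neurons as $i_1,\dots,i_\sigma$, by step and within a step by index. Put $S_s=\{i_1,\dots,i_s\}$.

We keep track of more than the retrieval has seen. For $j\notin S_s$, let $O_j(s)$ consist of the values $W_{ij}$, $i\in S_s$, together with the entries of $\xi_j$ on the patterns shared with respect to $S_s$. The *record* $\mathcal H_s$ consists of
$$Y,\qquad (x_i,\xi_i)\ \text{ for } i\in S_s,\qquad O_j(s)\ \text{ for } j\notin S_s .$$
It determines the rows of $S_s$, all earlier records, and the next neuron to fire, if there is one. The final record $\mathcal H=\mathcal H_\sigma$ determines $\tilde x$. For $s>\sigma$ put $\mathcal H_s=\mathcal H$.

By induction on $s$, the data produce a given possible record if and only if they agree with each of its entries. Once the digits and columns of $S_s$ are fixed, $O_j(s)$ is a function of $(x_j,\xi_j)$ alone. Let $g_j^b(s)$ be the probability, over $\xi_j$, that it takes its recorded value when $x_j=b$, with $g_j^b(0)=1$. For $(x,Y)$ agreeing with the record we obtain
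$$P(\mathcal H_s\mid x,Y)=\prod_{i\in S_s}P(\xi_i)\prod_{j\notin S_s}g_j^{x_j}(s). \tag{8}$$
The same description of the event shows:

**(F)** *Given $x$ and $\mathcal H_s$, the columns $\xi_j$, $j\notin S_s$, are independent. Each has its original law conditioned on $O_j(s)$. In particular, its fresh entries are still independent Bernoulli($p_j$) variables, and its law is invariant under permutations within each block.*

The evidence collected about neuron $j$ is $\Lambda_j(s)=g^1_j(s)/g^0_j(s)$. However the firing neurons are chosen, it grows essentially only when members of $x$ fire.

**Proposition 2.** *For every $\varepsilon>0$, whp*
$$\ln\Lambda_j(s)\le\sum_{i\in x\cap S_s}D_{ij}+\varepsilon k\qquad\text{for all } s\le\sigma \text{ and all } j\in x\setminus S_s .$$

*Proof.* Condition on $x$ with $|x|\le K$.

*Step 1. Whp there is no $s$ at which some $j\in x\setminus S_s$ lies in a shared pattern.* At the first such $s$, the pattern contains $j$, $i_s$ and exactly one $i\in S_{s-1}$. So $\xi_j$ and $\xi_{i_s}$ have a common one in the block of $i$ with respect to $S_{s-1}$. For regular data this block has typical size, and each of the two columns has at most $R$ ones in it.

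By (F), given $\mathcal H_{s-1}$, the probability that all this happens for given $i$ and $j$ is $O(R^2/(Mp))=O(R^2k/n)$. Summing over $s,i,j$ gives $O(B^2KR^2k/n)=o(1)$.

*Step 2.* If $j$ lies in no shared pattern and $m_i$ are the block sizes, then
$$g_j^b(s)=P[\xi_j=0\text{ on the shared patterns}]\prod_{i\in S_s}P\big[\varphi(\mathrm{Bin}(m_i,p_j)+bx_i)=W_{ij}\big],$$
with $W_{ij}$ held at its recorded value. Only the factors with $i\in x$ depend on $b$. By Lemma 1, whp for all $s$ and $j\in x\setminus S_s$,
$$\ln\Lambda_j(s)=\sum_{i\in x\cap S_s}\ell_{ij}(W_{ij})+O(Kn^{-1/3}). \tag{9}$$

*Step 3.* Fix $\delta>0$. Choose $\tau>0$ such that $E^1_z\exp(\tau(\ell_z-D(z)-\delta))<1$ for each of the finitely many loads $z$. Fix $j\in x$. If $s\le\sigma$, $i=i_s\in x$ and $j\notin S_s$, put
$$X_s=\exp\big(\tau(\ell_{ij}(W_{ij})-D_{ij}-\delta)\big)\,\mathbf 1_{\mathcal E_s}.$$
Here $\mathcal E_s$ is the event that $W_{ij}\le R+1$ and that, with respect to $S_s$, the block of $i$ has typical size and $j$ lies in no shared pattern. For all other $s$ put $X_s=1$. Given $x$, the variable $X_s$ is a function of $\mathcal H_s$.

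The block of $i_s$ consists of patterns that were fresh with respect to $S_{s-1}$. By (F), given $\mathcal H_{s-1}$ and $\xi_{i_s}$, the number $Z$ of these that contain $j$ is binomial. On $\mathcal E_s$ we have $W_{ij}=\varphi(Z+1)$. Lemma 1(b) therefore gives $E[X_s\mid x,\mathcal H_{s-1}]\le1$ for large $n$.

So $X_1\cdots X_s$ is a nonnegative supermartingale, and the probability that it ever exceeds $e^{\tau\delta k}$ is at most $e^{-\tau\delta k}$. Since $Ke^{-\tau\delta k}\to0$, whp this happens for no $j\in x$. By Step 1 and Lemma 1(a), whp all the indicators equal one. The sum in (9) is then at most $\sum_{i\in x\cap S_s} D_{ij}+\delta(K+k)$. Take $\delta$ small. ∎

## 4 Information Theory of Iterated Retrieval

### 4.1 Counting Useful Synapses

Define the information density of the final record by
$$\iota=\ln\frac{P(x\mid\mathcal H)}{P(x\mid Y)}=\ln\frac{P(\mathcal H\mid x,Y)}{P(\mathcal H\mid Y)} .$$
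Since $\mathcal H$ determines $Y$ and $\tilde x$, we have $I(x;\tilde x)-I(x;Y)\le E\iota$.

**Lemma 2.** *Let $1\le r\le\infty$. Suppose that for every $\varepsilon>0$, whp $x$ can be divided into at most $r$ classes such that*
$$\iota\le{\sum}'D_{ij}+\varepsilon k^2,$$
*where the sum runs over the unordered pairs in different classes. Then $\limsup C_n\le\frac{A^*}2(1-\frac1r)$.*

*Proof.* We have $D_{ij}\le A^*\ln2/(\kappa u_iu_j)$. Let $y_t$ be the sum of $1/u_j$ over class $t$. The total $\sum_ty_t$ has mean $k$ and variance $O(k)$. By the Cauchy–Schwarz inequality, whp
$${\sum}'D_{ij}\le\frac{A^*\ln2}\kappa\sum_{t<t'}y_ty_{t'}\le\frac{A^*\ln2}{2\kappa}\Big(1-\frac1r\Big)k^2+o(k^2).$$
Always $\iota\le\ln(1/P(x\mid Y))$. By Lemma 1(c), an event of vanishing probability therefore contributes at most $o(k^2)$ to $E\iota$. Insert this in (1). ∎

### 4.2 Limited Number of Steps

**Proposition 3.** *For every cue and every sparse retrieval with $T\le\infty$ steps,*
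$$\limsup C_n\le\frac{A^*}2\Big(1-\frac1{T+1}\Big).$$

*Proof.* Let a step lead from $\mathcal H_s$ to $\mathcal H_{s'}$. By (F), given $(x,Y)$, the new record is generated as follows.

1. The digits $x_i$ of the newly firing neurons are entered.
2. Their columns are drawn independently, conditioned on $O_i(s)$. This uses only digits of $x$ that have been entered.
3. For $j\notin S_{s'}$ the values $O_j(s')$ are drawn independently, with probabilities $g_j^{x_j}(s')/g_j^{x_j}(s)$.

We imitate this process without knowing $x$. Choose a string uniformly among the at most $(B+1)^K$ strings in $\{0,1\}^B$ with at most $K$ ones. In part 1 enter the next digits of this string. Carry out part 2 with these digits. In part 3 use $x_j=0$ for all $j$. Stop with a failure symbol if a condition has probability zero. This defines a law $Q(\cdot\mid Y)$ of the final record.

Let $s(j)$ be the number of neurons that fire in the steps before the one in which $j$ fires, and $s(j)=\sigma$ if $j$ never fires. If $|x|\le K$, one of the strings agrees with the true digits. For this string, the probabilities of producing $\mathcal H$ in the two processes differ only in the factors of part 3 with $j\in x$, and these telescope. Hence
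$$P(\mathcal H\mid x,Y)\le(B+1)^K\,Q(\mathcal H\mid Y)\prod_{j\in x}\Lambda_j(s(j))$$
whenever the product is finite.

By Markov's inequality, $Q(\mathcal H\mid Y)\le e^kP(\mathcal H\mid Y)$ with probability at least $1-e^{-k}$. With Proposition 2 we get, whp,
$$\iota\le\sum_{j\in x}\ \sum_{i\in x\cap S_{s(j)}}D_{ij}+\varepsilon kK+K\ln(B+1)+k .$$
The last two terms are $o(k^2)$, because $B=n^{o(1)}$. Divide $x$ according to the step of firing, with one more class for the neurons that never fire. The double sum counts each pair from different classes exactly once, and Lemma 2 applies. ∎

### 4.3 Limited Number of Cue Levels

Let the cue be digitwise. By (8), the digits of $x$ remain independent given $\mathcal H_s$, and for $j\notin S_s$
$$P(x_j=1\mid\mathcal H_s)=\frac{\pi_jg^1_j(s)}{\pi_jg_j^1(s)+(1-\pi_j)g_j^0(s)}\le\pi_j\max\{1,\Lambda_j(s)\}. \tag{10}$$

**Lemma 3.** *Let the cue be digitwise, $B\le n^{\beta+o(1)}$ with $0\le\beta<1/3$, and $\varepsilon>0$. Whp every firing neuron $j=i_{s+1}$ that belongs to $x$ satisfies*
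$$\ln\frac1{\pi_j}\le\sum_{i\in x\cap S_s}D_{ij}+\beta\ln n+\varepsilon k .$$

*Proof.* The neuron $i_{s+1}$ is determined by $\mathcal H_s$. So the expected number of members of $x$ that fire while their probability (10) is at most $n^{-\beta}e^{-\varepsilon k/2}$ is bounded by $Bn^{-\beta}e^{-\varepsilon k/2}=o(1)$. For all others, combine (10) with Proposition 2 for $\varepsilon/2$. ∎

Consider the combinations of population and cue symbol for which $\pi_j>0$. We say that the cue has *$L$ levels* if they can be sorted into at most $L$ sets, on each of which either $\pi_j=1$, or both $\pi_j$ and $u_j$ are constant. A uniform cue with $L$ symbols in a homogeneous memory has $L$ levels. A partial cue in a memory with $q$ populations has $q+1$ levels.

**Proposition 4.** *For a digitwise cue with $L$ levels and a sparse retrieval with any number of steps,*
$$\limsup C_n\le\frac{A^*}2\Big(1-\frac1L\Big).$$

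*Proof.* By independence, $\iota=\sum_j\iota_j$ with $\iota_j=\ln[P(x_j\mid\mathcal H)/P(x_j\mid Y_j)]$. By (3), the terms with $j\notin x$ add up to at most $k^{3/2}$ whp.

Order the levels by the time at which their first member of $x$ fires. Levels in which no member of $x$ fires come last, in any order. For $j\in x$ let $d_j$ be the sum of $D_{ij}$ over the $i\in x$ in earlier levels. We claim that whp $\iota_j\le d_j+\varepsilon k$ for all $j\in x$. This is clear if $\pi_j=1$. Otherwise there are two cases.

- Some member of $x$ in the level of $j$ fires. Let $j'$ be the first. All members of $x$ that fire before $j'$ lie in earlier levels. Lemma 3 with $\beta=0$ gives $\iota_j\le\ln(1/\pi_j)=\ln(1/\pi_{j'})\le d_{j'}+\varepsilon k$, and $d_{j'}=d_j$.
- No member of $x$ in this level fires. Then all of $x\cap S_\sigma$ lies in earlier levels, and the claim follows from (10) and Proposition 2.

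Sum over $j\in x$ and apply Lemma 2 with the levels as classes. ∎

## 5 Model Performance

In a homogeneous memory we write $A=A(\kappa)$ and $D=D(\kappa)$.

### 5.1 Graded Cues

**Theorem 1.** *Consider a homogeneous memory with binary or incremental storage and any load $\kappa>0$. The capacity of sparse retrieval with $T\geq 1$ steps, over all cues, is*
$$\frac A2\cdot\frac T{T+1},$$
*and it is $A/2$ for $T=\infty$. These values are approached, with exact recall, by threshold retrieval from binary digitwise cues whose noise level depends on the neuron.*

**Theorem 2.** *In the same memory, let the cues be uniform with $L\ge2$ symbols. The capacity of sparse retrieval with $1\le T\le\infty$ steps is*
$$\frac A2\Big(1-\frac1{\min(T+1,L)}\Big).$$
*It is approached, with exact recall, by threshold retrieval. In particular, for uniform binary cues it is $A/4$ for every number of steps.*

*Proof of Theorems 1 and 2.* The upper bounds are Propositions 3 and 4. For the lower bounds it suffices to treat finite $T$. In Theorem 2 we may take $L=T+1$, since steps or symbols can be left unused.

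For Theorem 2 use the symbols $0,\dots,T$. A member of $x$ receives a uniformly random symbol. Any other neuron receives the symbol $r$ with probability $n^{r/T-1}$ for $1\le r<T$, and the symbol $T$ otherwise. Let $G_r$ be the set of neurons with symbol $r$.

For Theorem 1 divide the neurons into equal populations $0,\dots,T$, all with factor one. The cue is a binary pattern containing $x$. It has no false ones in population $0$, and it contains each other neuron of population $r\ge1$ with probability $n^{r/T-1}$. Let $G_r$ be the part of the cue in population $r$.

In both cases $x$ has $(1+o(1))k/(T+1)$ members in each group whp. Moreover $\gamma_r=r/T$, and $\pi_j=n^{-r/T+o(1)}$ on $G_r$. With the weights $\ell_\kappa$,
$$e_r(\{0,\dots,r-1\})=\frac{cDr}{T+1}.$$
So all $T$ conditions of Proposition 1 hold as soon as $cD>(T+1)/T$. The information missing from the cue is
$$E\sum_{j\in x}\ln\frac1{\pi_j}\sim\frac k{T+1}\sum_{r=0}^T\frac rT\ln n=\frac12k\ln n .$$
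By (4), $C_n\to\kappa/(2c\ln2)=A/(2cD)$. Let $cD$ decrease to $(T+1)/T$. ∎

For every $T$ these cues contain asymptotically half of the information in the pattern. For $T=1$ the uniform one is the half pattern found optimal in [1]. For larger $T$ the missing half is spread unevenly over the neurons, so that each step supplies just the evidence needed for the next.

| $T$ | 1 | 2 | 3 | 9 | $\infty$ |
|---|---|---|---|---|---|
| binary, $\kappa=\ln2$ | 0.173 | 0.231 | 0.260 | 0.312 | 0.347 |
| incremental, $\kappa\to\infty$ | 0.180 | 0.240 | 0.271 | 0.325 | 0.361 |

TABLE 1. Completion capacity of sparse retrieval over all cues, in bits/synapse.

By (5), the second row is also reached with affine weights. At finite load, logarithmic weights can do better than this row: for incremental storage, (2) gives $A(1)\approx0.827$.

### 5.2 Graded Activities

The grading need not come from the cue. A neuron that takes part in many patterns has more heavily loaded synapses and needs more input to be recalled. Unequal activities can therefore produce the grading when the cue is an ordinary random part of the pattern.

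**Theorem 3.** *Consider partial cues and sparse retrieval with $T$ steps.*

*(a) For incremental storage, maximize the capacity also over memories with at most $q$ populations and activity factors $u_j\ge1$. As $\kappa\to\infty$, this capacity tends to*
$$\frac1{4\ln2}\cdot\frac r{r+1},\qquad r=\min(T,q).$$
*The limit is approached, with exact recall, by threshold retrieval with affine weights.*

*(b) For binary storage there is a memory with two populations in which two steps of threshold retrieval give exact recall and $C_n\to5/23>0.217$.*

*Proof.* (a) All loads are at least $\kappa$, so $A^*\le\sup_{z\ge\kappa}A(z)\to1/(2\ln2)$. Propositions 3 and 4 give the upper bound.

For the lower bound take $r$ equal populations with factors $1,2,\dots,r$, and $\lambda=1/(r+1)$. Let $G_0$ be the cue and $G_b$ the rest of population $b$. Then $\gamma_b=1$, $\theta_{0a}=\lambda a/r$ and $\theta_{aa}=(1-\lambda)a/r$, and the other $\theta$ vanish. Put $g=\frac12-\frac1{6\kappa}$, with $\kappa>1/3$. By (5),
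$$e_b(\{0,\dots,b-1\})\ge\frac{cg}{\kappa b}\Big(\lambda+(1-\lambda)\frac{b-1}r\Big)=\frac{cg}{\kappa(r+1)} .$$
Proposition 1 applies for $c>\kappa(r+1)/g$. On average $rk/2$ members of $x$ are missing from the cue, up to $o(k)$, each with $\ln(1/\pi_j)\sim\ln n$. So $C_n\to\kappa r/(2c\ln2)$, which approaches $gr/(2(r+1)\ln2)$ as $c$ decreases. Finally $g\to1/2$.

(b) Use the same construction with $r=2$, the weights $\ell$, $\kappa=(\ln2)/2$ and $c=2.3$. The loads $\kappa,2\kappa,4\kappa$ give the values $\ln(2+\sqrt2)$, $\ln2$ and $\ln\frac43$ of $D(z)$. Thus
$$e_1(\{0\})=2.3\Big(\tfrac16\ln(2+\sqrt2)+\tfrac13\ln2\Big)>1.002,$$
$$e_2(\{0,1\})=2.3\Big(\tfrac12\ln2+\tfrac13\ln\tfrac43\Big)>1.017 .$$
Proposition 1 applies, and $C_n\to\kappa/(c\ln2)=5/23$. ∎

The value in (b) has not been optimized. By Proposition 3, no choice of populations takes two sparse steps beyond $(\ln2)/3\approx0.231$.

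### 5.3 Larger Budgets

The assumption $B=n^{o(1)}$ in Theorem 2 cannot be relaxed to any fixed power of $n$.

**Theorem 4.** *Consider a homogeneous memory with binary or incremental storage and partial cues. Let $2\le T\le\infty$ and $B=n^{\beta+o(1)}$ with $0<\beta<1/3$. Then the capacity is*
$$\frac A{4(1-\beta)} .$$

*Proof.* For the upper bound pass to a subsequence along which the retention probability converges, to $\lambda$ say. Outside the cue $\pi_j\le p$, so $\ln(1/\pi_j)\ge(1-o(1))\ln n$.

If $cD\lambda<1-\beta$, apply Lemma 3 to the first member of $x$ outside the cue that fires. Whp there is none. So the first case in the proof of Proposition 4, the only place where $\beta=0$ was used, does not occur. That proof gives $\limsup C_n\le A/4$.

If $cD\lambda\ge1-\beta$, then (4) gives
$$\limsup C_n\le\frac{A(1-\lambda)}{cD}\le\frac{A\lambda(1-\lambda)}{1-\beta}\le\frac A{4(1-\beta)} .$$

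A two-step retrieval with exact recall that approaches this value is given in Appendix 2. ∎

Unlike the other constructions, that retrieval uses exhaustive search.

## 6 Discussion

### 6.1 When Iteration Helps

Theorem 2 proves the assertion of Palm and Sommer that iteration brings no asymptotic gain. It does so for all sparse retrievals and all uniform binary cues, including cues with false ones, and without assuming that the first step succeeds. Theorems 1, 3 and 4 mark the limits of this assertion. It fails if the reliability of the cue is graded, if the activities are graded, or if a power of $n$ neurons may fire.

All results concern the limit $n\to\infty$ with logarithmic activity. The error terms vanish only like negative powers of $\ln n$, so the results do not predict the values for networks of practical size. We have not treated denser patterns or budgets with $\beta\ge1/3$. The exact optimum for binary storage with graded activities and partial cues also remains open.

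### 6.2 Relations to Earlier Work

The model, the capacity measure and the one-step values are those of [1]. Iterative retrieval was studied by Schwenker, Sommer and Palm [5] and, with block codes, by Knoblauch and Palm [6]. They obtain about $0.19$ to $0.2$ bits/synapse in finite networks, with the asymptotic value $(\ln2)/4$ for binary synapses. Bidirectional iteration in hetero-association was considered in [7].

Gripon, Heusel, Löwe and Vermet [8] proved a sharp threshold for one winner-take-all step in the binary model with $c=1$. In our notation it reads $\lambda D(\kappa)=1$, in agreement with Proposition 1. We know of no earlier upper bound for this model that covers arbitrary cues and arbitrary adaptive retrieval.

Log-likelihood weights are familiar from Bayesian associative memories [9]. Kropff [10] studied unequal activities and their effect on the stability of stored patterns. The idea of grading the unknowns so that a simple decoder can resolve them in succession comes from coding theory, where it underlies irregular erasure codes [11] and power allocation in sparse superposition codes [12]. Sections 5.1 and 5.2 carry it over to the Hebb matrix.

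For binary storage the pattern is a clique in a random graph. Clique search with few rounds of queries was studied by Feige, Gamarnik, Neeman, Rácz and Tetali [13], who also count the pairs examined in each round. Rácz and Schiffer [14] treated adaptive queries for a planted clique. These works have independent background edges and no cue. The retrieval in Appendix 2 follows the scheme of [13], which first reduces the candidates and then searches them. Its last stage adapts the threshold decoder of Scarlett and Cevher [15].

### 6.3 Summary

For Hebbian memories with logarithmic activity we have shown:

- With equal activities and sparse retrieval, $T$ steps yield exactly the fraction $T/(T+1)$ of the limiting capacity $A/2$, if the cue may be chosen freely.
- Uniform cues need $T+1$ symbols to profit fully from $T$ such steps.
- With partial cues and incremental storage at high load, evenly graded activities take the place of a graded cue. They raise the capacity from $0.18$ towards $0.36$ bits/synapse.
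- With equal activities, partial cues and at least two steps, a budget of $n^\beta$ firing neurons, $\beta<1/3$, multiplies the capacity by exactly $1/(1-\beta)$.

## Appendix 1

Here we prove Lemma 1 and the estimates for incremental storage.

*Proof of Lemma 1.* (a) Chebyshev's inequality gives $|x|\le K$ whp. Next, $P(N_{ij}\ge R)\le(Mp_ip_j)^R/R!$, which is smaller than every power of $1/n$ because $R\ln R/\ln n\to\infty$. Since $Mp_i=O(n)$, Bernstein's inequality bounds the probability of $\big||\xi_i|-Mp_i\big|>n^{3/5}$ by $\exp(-\Omega(n^{1/5}))$. A union bound proves regularity. The block of $i$ lacks at most $|S|R\le n^{3/5}$ of the $|\xi_i|$ patterns containing $i$, so its size is typical.

(b) Put $z=\kappa_{ij}$. Then $mp_j=z+O(n^{-2/5}\ln n)$. For $v\le R+1$, the ratio of the binomial to the Poisson probability of $v$ is
$$\frac{m(m-1)\cdots(m-v+1)}{m^v}\Big(\frac{mp_j}z\Big)^v(1-p_j)^{m-v}e^{z}=1+O(n^{-1/3}).$$
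This settles incremental storage. For binary storage use $v=0$ and take complements.

(c) For large $n$ we have $\ln(1/P(x))\le|x|\ln n+O(k)$, which has second moment $O(k^4)$. The ratio $P(x)/P(x\mid Y)$ has expectation at most one, so its logarithm exceeds $t$ with probability at most $e^{-t}$. This proves the first claim.

For the second, compare the conditional law of $x$ given $\tilde x$ with $\frac12\mathbf 1\{x=\tilde x\}+\frac12P(x)$. This gives
$$H(x\mid\tilde x)\le\ln2+E\big[\mathbf 1\{\tilde x\ne x\}\ln(1/P(x))\big],$$
which is $o(k^2)$ by the Cauchy–Schwarz inequality. ∎

*Proof of (5) and of the limit of $A$.* For the affine weight and $y=1/z$,
$$z\Delta(z)=\frac{(1+y)\ln(1+y)-y}{y^2}.$$
The numerator and its derivative vanish at $y=0$, and its second derivative is $1/(1+y)\ge1-y$. This gives (5).

By Jensen's inequality, $\Delta(z)-D(z)\le\ln E_z^1e^{\psi_z-\ell_z}\le\ln E_z^0e^{\psi_z}=0$. In the other direction, apply $\ln(1+t)\le t-t^2/2+t^3/3$ to $t=(Z+1-z)/z$. The first three moments of $t$ are $1/z$, $(z+1)/z^2$ and $(4z+1)/z^3$. Hence $D(z)\le1/(2z)+O(z^{-2})$, and $zD(z)\to1/2$. ∎

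## Appendix 2

Here we prove the lower bound in Theorem 4.

**Proposition 5.** *In a homogeneous memory let $0<\beta<1/3$, $\lambda=1/2$ and $cD>2(1-\beta)$. There is a two-step retrieval with budget $K+n^\beta$ and exact recall.*

By (4) its gain tends to $A/(2cD)$, which approaches $A/(4(1-\beta))$.

*Proof.* Regard the cue $Y$ as a set and put $X=x\setminus Y$. Whp both sets have $(\frac12+o(1))k$ members. Since $cD/4>(1-\beta)/2>\beta$, we can choose $\varepsilon>0$ with
$$1-\beta+\varepsilon<cD/2,\qquad\beta+\varepsilon<cD/4 .$$
In the first step $Y$ fires. In the second step the candidates
$$V=\Big\{j\notin Y:\sum_{i\in Y}\ell_\kappa(W_{ij})\ge(1-\beta+\varepsilon)\ln n\Big\}$$
fire. We give up if $|Y|>K$ or $|V|>n^\beta$, or if the output defined below has more than $K$ members.

*The candidates.* As in the proof of Proposition 1, whp $X\subset V$, and every other candidate reaches $1-\beta+\varepsilon/2$ on $Y$. By (7), whp $|V|\le n^\beta$.

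Whp at most $K^2R$ patterns are shared with respect to $x$. Given the columns of $x$, membership of $j\notin x$ in these patterns is independent of the counts $Z_{ij}$. So the expected number of neurons that reach $1-\beta+\varepsilon/2$ and lie in such a pattern is $O(K^2n^\beta\cdot K^2Rp)=o(1)$. Also, whp no background pattern contains three neurons of $x$. Hence whp no candidate lies in a pattern shared with respect to $Y$.

*The synapses between candidates.* Condition on $x$ and on the record after the first step, which determines $V$. As in Step 1 of Proposition 2, the probability that the data are regular and two candidates meet in a block of $Y$ is $O(n^{2\beta}KR^2k/n)=o(1)$. So whp only fresh patterns contribute to $N_{ij}$ for $i,j\in V$.

For regular data there are $M(1-O(Kp))$ fresh patterns, and by (F) their digits on $V$ are independent. The probability that one of them contains three candidates is $O(Mn^{3\beta}p^3)=o(1)$. The numbers of fresh patterns meeting $V$ in exactly a given pair are jointly multinomial.

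The total variation distance between $\mathrm{Bin}(m,\rho)$ and the Poisson law of mean $m\rho$ is at most $\rho$ [16]. Apply this to the sum of the pair counts. They are then within distance $|V|^2p^2=o(1)$ of independent Poisson variables of mean $\kappa+O(n^\beta p)$. Changing all means to $\kappa$ costs $O(n^{3\beta}p)=o(1)$. We may therefore assume that the $W_{ij}$, for unordered pairs in $V$, are independent with laws $P_\kappa^{x_ix_j}$.

*The search.* Call $U\subset V$ *dense* if, for every nonempty $U'\subset U$, the sum of $\ell_\kappa(W_{ij})$ over the pairs in $U$ that meet $U'$ is at least $(\beta+\varepsilon)|U'|\ln n$. The output is $Y$ together with a largest dense set.

A subset of $X$ of size $r$ meets at least $r(|X|-1)/2\sim rk/4$ pairs of $X$, each with mean weight $D$. Since $cD/4>\beta+\varepsilon$, it violates the condition with probability $e^{-\Omega(rk)}$. There are at most $K^r$ such subsets. Summing over $r$ shows that $X$ is dense whp.

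Any other set $U$ with $|U|\ge|X|$ has $r\ge1$ members outside $X$ and omits at most $r$ members of $X$. For given $r$ there are at most $n^{\beta r}(K+1)^r$ such sets. Take $U'=U\setminus X$. All pairs meeting $U'$ have the law $P^0_\kappa$, so by Markov's inequality $U$ is dense with probability at most $n^{-(\beta+\varepsilon)r}$. Since $\sum_{r\ge1}((K+1)n^{-\varepsilon})^r\to0$, whp $X$ is the only largest dense set. ∎
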